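# Spurious Tailoring in Sequential Multiple Assignment Randomized Trials (SMARTs) under Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Response-adaptive randomization (RAR) in a sequential multiple assignment randomized trial (SMART) can be individualized by combining linear Q-learning with Thompson sampling (TS). We ask what such a trial learns about a first-stage treatment that has no effect. We show that it behaves like an algorithm for max-affine regression, using the two treatment labels as the two pieces of a convex fit to prognosis. This yields a necessary and sufficient condition for consistency of the estimated treatment contrast. The condition involves neither the damping nor the clipping constant, and the maximization step of Q-learning violates it even when the data follow linear Gaussian models. In a symmetric model of this kind, the trial converges to a false tailoring rule with probability tending to one as the burn-in size $n$ grows. The type I error of the interaction test tends to one once the number of adaptively randomized subjects is large relative to $\sqrt n$. We give the false rule in closed form and show that it persists when one treatment is slightly better for everyone.

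## 1. Introduction

A treatment regime tailors a decision if its recommendation depends on patient characteristics. One purpose of a SMART is to learn which decisions should be tailored, and Q-learning with linear models is a standard way to do so. Cheung, Chakraborty and Davidson (2015) used the fitted Q-functions to adapt randomization probabilities during the trial. Norwood, Davidian and Laber (2024) developed a TS version that carries uncertainty backward through the stages and allows the probabilities to depend on each subject's covariates. Its safeguards are a burn-in period, a damping constant and clipping.

Consider a two-stage pain trial whose two first-stage treatments are in fact identical. At stage 2, one option is better for subjects with high pain and the other for subjects with low pain. The pseudo outcome regressed at stage 1 contains the absolute value of the stage 2 contrast, so its mean is convex in baseline pain even if all generative models are linear (Laber, Linn and Stefanski, 2014). Under fixed randomization this does not bias the treatment comparison, because both arms estimate the same line.

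Now suppose that chance leads TS to favor one treatment at high baseline pain. That arm's line follows the right branch of the curve and the other arm's line follows the left. Each treatment then looks better where it is given more often. Do the safeguards stop this feedback? If not, where does it end?

It is known that adaptive assignment can bias a misspecified regression. Krishnamurthy, Wu and Syrgkanis (2018) and Krishnamurthy, Hadad and Athey (2021) give examples in which bandit algorithms based on least squares fail. Guo and Xu (2025) exhibit oscillation and multiple limits numerically. They also give sufficient conditions for convergence, which require the assignment rule to be continuous at the limit; this fails for TS at a zero contrast. Self-confirming beliefs under misspecification are formalized by Esponda and Pouzo (2016), and Dai, Chen and Qian (2026) study them for TS over finite model classes. To our knowledge, no earlier result determines when a true null is abandoned, with what probability, or for what limit.

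In this article, we address these three questions for the algorithm of Norwood et al., including its nested draws. Section 2 describes the setting. In Section 3 we find a loss function that the trial descends and obtain the criterion for consistency. Section 4 shows that the probability of a false discovery can tend to one, and Section 5 computes the limiting rule. Proofs are in the appendices.

## 2. Background and preliminaries

### 2.1 Notation and assumptions

A subject has baseline covariates $X\in\mathbb R^d$, stage 1 treatment $A\in\{-1,1\}$, intermediate covariates $X_2$, stage 2 treatment $A_2\in\{-1,1\}$ and outcome $Y$, with larger values preferred. Subjects enroll one at a time, and each outcome is recorded before the next enrollment. Write $\phi=\phi(X)=(1,X^T)^T$. The algorithm is invariant to affine recoding of $X$, so we take $E(\phi\phi^T)=I$. We assume the following throughout.

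- **(C1)** $X$ has a density $p$, and $|\phi(x)|^kp(x)$ is bounded for every $k$.
- **(C2)** Stage 1 treatment has no effect. That is, $\{X,X_2,Y^*(1),Y^*(-1)\}$ is i.i.d. across subjects and unaffected by $A$, and $Y=Y^*(A_2)$.
- **(C3)** $E\{Y^*(a_2)\mid X,X_2\}=\chi(X,X_2,a_2)^T\gamma_0^*$ for a known feature vector $\chi$. Both $\chi$ and $Y^*(a_2)$ have all moments, and $\sum_{a_2}E(\chi\chi^T)$ is nonsingular.

The true pseudo outcome is $V=\max_{a_2}\chi(X,X_2,a_2)^T\gamma_0^*$. Put
$$\beta^0=E(\phi V),\qquad U=V-\phi^T\beta^0,\qquad g(x)=E(U\mid X=x).$$
Thus $g$ is the nonlinear part of prognosis, and $E(g\phi)=0$.

- **(C4)** $\sigma^2=E(U^2)>0$, and $g$ grows at most polynomially.

We call the SMART *linear* if $X_2$ is an affine function of $X$ plus independent noise and $\chi$ consists of $1,X,X_2$ and their products with $a_2$. Then $E\{Y^*(a_2)\mid X,X_2\}=M+a_2D$, where $M$ and $D$ are affine in $(X,X_2)$, and $V=M+|D|$.

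A linear SMART is *centered Gaussian* if $(X,X_2)$ is normal, the outcome errors are independent of $(X,X_2)$ and $\mathcal N(0,\tau^2)$ with $\tau>0$, and
$$E(D\mid X)=R\,\sigma_D\,\omega^TX,\qquad \sigma_D^2=\operatorname{var}(D)>0,\quad |\omega|=1,\quad 0<R\le1 .$$
In this case each stage 2 option is better for half of the population, and $R$ is the multiple correlation of $D$ with $X$.

### 2.2 Sequential randomization by Thompson sampling

We follow Section 3.2 of Norwood et al. (2024), with working models
$$Q_2=\chi^T\gamma_0+A\phi^T\gamma_1,\qquad Q_1=\phi^T(\beta^0+\mu)+A\phi^T\psi .$$
Measuring the main effect from $\beta^0$ is only a notational convenience. The stage 2 model is correct, with $\gamma^*=(\gamma_0^*,0)$. The stage 1 contrast model is also correct, with $\psi=0$.

Let $b=(\mu,\psi)$, $w=(\phi^T,A\phi^T)^T$ and $w_2=(\chi^T,A\phi^T)^T$. Let $S_t$ and $S_{2,t}$ be the sums of $ww^T$ and $w_2w_2^T$ over the first $t$ subjects. Ordinary least squares at stage 2 gives $\widehat\gamma_t$ and mean squared residual $\widehat\tau_t^2$. For any $\gamma$, regressing the pseudo outcomes $V_i(\gamma)=\max_{a_2}Q_2$ at stage 1 gives $\widehat b_t(\gamma)$ and mean squared residual $\widehat\sigma_t^2(\gamma)$. The Q-learning estimator is $\widehat b_t=(\widehat\mu_t,\widehat\psi_t)=\widehat b_t(\widehat\gamma_t)$, and the estimated stage 1 rule is $\operatorname{sgn}(\phi^T\widehat\psi_t)$.

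The confidence distribution is generated by the nested draws
$$\widetilde\gamma\sim\mathcal N(\widehat\gamma_t,\widehat\tau_t^2S_{2,t}^{-1}),\qquad (\widetilde\mu,\widetilde\psi)\mid\widetilde\gamma\sim\mathcal N\{\widehat b_t(\widetilde\gamma),\widehat\sigma_t^2(\widetilde\gamma)S_t^{-1}\}.$$
The belief $\rho_t(x)$ is the probability, over these draws, that $\phi(x)^T\widetilde\psi>0$.

The first $n$ subjects form the burn-in and are randomized equally at both stages. Equal randomization also continues while either design matrix is singular. Thereafter, subject $t+1$ receives $A=1$ with probability $r\{\rho_t(X_{t+1})\}$, and stage 2 is randomized in the same way using $\widetilde\gamma$.

The function $r$ is nondecreasing and Lipschitz, with $r(1-\rho)=1-r(\rho)$ and $r(0)=\epsilon\in(0,1/2)$. Put $\kappa=1-2\epsilon$. The main example, with damping constant $c>0$, is
$$r(\rho)=\frac{\rho^c}{\rho^c+(1-\rho)^c}\quad\text{clipped to }[\epsilon,1-\epsilon].\tag{1}$$
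If the belief in (1) is estimated from a single draw, the assignment probability becomes
$$r(\rho)=\epsilon+\kappa\rho,\tag{2}$$
which is classical TS mixed with equal randomization.

## 3. Long-run behavior of the first-stage fit

### 3.1 A loss that the trial descends

Define
$$J(b)=(1-\epsilon)E(U-\phi^T\mu-|\phi^T\psi|)^2+\epsilon E(U-\phi^T\mu+|\phi^T\psi|)^2-\sigma^2 .$$
The first expectation is the error made in fitting the pseudo outcome by $\max_aQ_1$, a maximum of two affine functions. This is the objective of max-affine regression (Magnani and Boyd, 2009). Expanding the squares gives
$$J(b)=q(b)-2\kappa F(\psi),\qquad F(\psi)=E\{g(X)\,|\phi^T\psi|\},\tag{3}$$
where $q(b)=|b|^2+2\kappa E(\phi^T\mu\,|\phi^T\psi|)$ lies between $(1-\kappa)|b|^2$ and $2|b|^2$.

To see why $J$ matters, suppose a new subject is randomized with $E(A\mid X)=\bar a(X)$. That subject's expected contribution to the normal equations is
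$$E\{w(U-w^Tb)\}=\begin{pmatrix}-\mu-E(\bar a\,\phi\phi^T)\psi\\ -\psi+E\{\bar a\,\phi\,(g-\phi^T\mu)\}\end{pmatrix}.\tag{4}$$
Once beliefs are concentrated, $\bar a$ is close to $\kappa\operatorname{sgn}(\phi^T\psi)$, and with this choice (4) equals $-\nabla J(b)/2$. Thus $J$ is a natural Lyapunov function, in the manner of Ljung (1977).

**Theorem 1.** *For every $n$ and $r$, with probability one, either*

*(a) $\widehat b_t\to0$; or*

*(b) $J(\widehat b_t)$ converges to a negative limit, and every limit point of $\widehat b_t$ is a stationary point of $J$.*

Let $\mathcal S$ be the event in (b), which we call *spurious tailoring*. By (3), it coincides almost surely with $\{\liminf_tF(\widehat\psi_t)>0\}$. Because $E(g\phi)=0$, we have $F(\psi)=2E\{g(\phi^T\psi)_+\}=2E\{g(\phi^T\psi)_-\}$. So, on $\mathcal S$, each treatment is estimated to be better by a nonvanishing margin for a nonvanishing fraction of patients.

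### 3.2 A criterion for consistency

**Theorem 2.** *If $F(\psi)\le0$ for all $\psi$, then $\widehat b_t\to0$ almost surely, for every $n$ and $r$. Otherwise, $\liminf_{n\to\infty}P(\mathcal S)>0$ for every $r$.*

The criterion depends on the shape of the misspecification. It does not depend on its size or on any tuning constant. The maximization in Q-learning produces the unfavorable shape.

**Proposition 1.** *In a linear SMART with $X$ scalar or normal, $E\{g(X)f(X)\}\ge0$ for every convex Lipschitz $f$. In particular $F\ge0$. Moreover, $F\not\equiv0$ unless $g=0$ almost surely. For normal $X$, the latter occurs only if $D$ is uncorrelated with $X$.*

## 4. Post-trial inference

At the end of the burn-in, $\sqrt n\,\widehat\psi_n$ is asymptotically normal with mean zero (Lemma 2). One might therefore expect a long burn-in to make spurious tailoring rare. In the following cases it makes it nearly certain.

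**Theorem 3.** *Suppose that either*

*(i) the SMART is centered Gaussian and $r$ is (1), with any $c>0$ and $\epsilon\in(0,1/2)$; or*

*(ii) $F\ge0$, $F\not\equiv0$ and $r$ is (2).*

*Then $P(\mathcal S)\to1$ as $n\to\infty$. Moreover, if $(N-n)/\sqrt n\to\infty$, then*
$$\sqrt n\,\inf_{t\ge N}F(\widehat\psi_t)\to\infty\quad\text{in probability}.\tag{5}$$

By Proposition 1, case (ii) covers every linear SMART with $g\ne0$ and $X$ scalar or normal.

The quantity $F(\psi)$ is at most $\sigma$ times the norm of the interaction coefficients in $\psi$. Hence, in a trial of $N$ subjects, (5) implies that any Wald test of no interaction whose estimated covariance is $O_P(1/N)$ has type I error tending to one. This holds even if the adaptively randomized fraction $(N-n)/N$ tends to zero.

The rationale is as follows. After the burn-in, $\widehat\psi_n$ is comparable to its standard error, so the assignment probabilities already vary with $X$ by amounts of order one. Each new subject then adds a bias of order $1/n$, and about $\sqrt n$ subjects move the estimate by one standard error. On this time scale the standardized contrast follows a deterministic gradient flow, and we show that almost every trajectory escapes to infinity. Standard results on avoidance of unstable points (Pemantle, 1990) do not apply, because $\nabla J$ is discontinuous at the truth.

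## 5. The limiting rule in a Gaussian SMART

**Theorem 4.** *In a centered Gaussian SMART, for every $n$ and $r$, almost surely on $\mathcal S$,*
$$\widehat\psi_t\to\pm(0,\theta\omega),\qquad \theta=\frac{2\kappa\sigma_D\left(\sqrt{1-R^2}+R\arcsin R-1\right)}{\pi-2\kappa^2}.\tag{6}$$
*The two signs are equally likely.*

The false first-stage rule thus divides patients according to which *second-stage* option they are predicted to need. Chance decides which group receives which first-stage treatment. Table 1 shows that the false contrast can be a large fraction of the real one.

**Table 1.** Values of $\theta/\sigma_D$ from (6), the ratio of the standard deviation of the false stage 1 contrast to that of the true stage 2 contrast.

| Clipping constant | $R=0.5$ | $R=0.75$ | $R=1$ |
|---|---|---|---|
| $\epsilon=0.05$ | 0.151 | 0.352 | 0.675 |
| $\epsilon=0.20$ | 0.063 | 0.147 | 0.283 |
| $\epsilon=0.40$ | 0.017 | 0.039 | 0.075 |

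Under (C2) the false rule harms no one, but it survives a real effect. Let $P_\Delta$ refer to the model in which $\Delta A$ is added to every outcome. For $\Delta>0$, treatment 1 is better for everyone, and Q-learning under equal randomization gives $\widehat\psi_t\to(\Delta,0)$.

**Theorem 5.** *In a centered Gaussian SMART, fix $n$, $r$ and $\eta>0$. There is $\Delta_0>0$ such that, for $0<\Delta\le\Delta_0$,*
$$P_\Delta\Big\{\limsup_{t\to\infty}\ \min_\pm|\widehat\psi_t\mp(0,\theta\omega)|\le\eta\Big\}\ge P_0(\mathcal S)-\eta .$$

Together with Theorem 3, this shows that the estimated rule can, with probability arbitrarily close to one, permanently recommend the inferior treatment to about half of the population.

## 6. Discussion

Individualized TS can turn a misspecification that is harmless under fixed randomization into a permanent false interaction. Damping does not change the limit (6), and clipping reduces it without removing it.

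The effect requires stage 1 probabilities that depend on covariates. It therefore does not arise in the simulations of Norwood et al. (2024), where the stage 1 model for sequential randomization has no interaction. Nor does it concern their inverse probability weighted estimators for fixed embedded regimes.

Remedies are available. Weighting the stage 1 regression by the inverse assignment probability makes its estimating function a martingale at $b=0$, as in Chen, Lu and Song (2021). Centering treatment at its assignment probability serves the same purpose (Greenewald et al., 2017). Our results show that some such correction is needed even when all generative models are linear.

The analysis covers two options per stage and outcomes observed without delay. For rule (1) with $E(D)\ne0$, we prove that $P(\mathcal S)$ stays bounded away from zero, but not that it tends to one.

## References

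Chen, H., Lu, W. and Song, R. (2021). Statistical inference for online decision making: in a contextual bandit setting. *Journal of the American Statistical Association* **116**, 240–255.

Cheung, Y. K., Chakraborty, B. and Davidson, K. W. (2015). Sequential multiple assignment randomized trial (SMART) with adaptive randomization for quality improvement in depression treatment program. *Biometrics* **71**, 450–459.

Chow, Y. S. (1960). A martingale inequality and the law of large numbers. *Proceedings of the American Mathematical Society* **11**, 107–111.

Dai, X., Chen, D. and Qian, Y. (2026). Dynamic decision-making under model misspecification: a stochastic stability approach. arXiv:2602.17086.

Esponda, I. and Pouzo, D. (2016). Berk–Nash equilibrium: a framework for modeling agents with misspecified models. *Econometrica* **84**, 1093–1130.

Greenewald, K., Tewari, A., Murphy, S. and Klasnja, P. (2017). Action centered contextual bandits. *Advances in Neural Information Processing Systems* **30**.

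Guo, Y. and Xu, Z. (2025). Statistical inference for misspecified contextual bandits. arXiv:2509.06287.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics* **13**, 1251–1279.

Krishnamurthy, A., Wu, Z. S. and Syrgkanis, V. (2018). Semiparametric contextual bandits. arXiv:1803.04204.

Krishnamurthy, S. K., Hadad, V. and Athey, S. (2021). Tractable contextual bandits beyond realizability. *AISTATS*; arXiv:2010.13013.

Laber, E. B., Linn, K. A. and Stefanski, L. A. (2014). Interactive model building for Q-learning. *Biometrika* **101**, 831–847.

Ljung, L. (1977). Analysis of recursive stochastic algorithms. *IEEE Transactions on Automatic Control* **22**, 551–575.

Magnani, A. and Boyd, S. P. (2009). Convex piecewise-linear fitting. *Optimization and Engineering* **10**, 1–17.

Norwood, P., Davidian, M. and Laber, E. (2024). Adaptive randomization methods for sequential multiple assignment randomized trials (SMARTs) via Thompson sampling. arXiv:2401.03268.

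Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* **18**, 698–712.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory* **4**, 69–72.

## Appendix A: Descent of the loss

Constants $C$ depend only on the population and on $r$, and may change from line to line. Let $E_t$ denote conditional expectation given the covariates, potential outcomes and treatments of the first $t$ subjects. Let $\widetilde E$ denote expectation over the draws. Put $e=Y-w_2^T\gamma^*$ and $\Xi=|\phi|+\max_{a_2}\{|\chi|+|Y^*(a_2)|\}$. The $\Xi_i$ are i.i.d. with all moments. We work with
$$b_t=(\mu_t,\psi_t)=\widehat b_t(\gamma^*)=S_t^{-1}\sum_{i\le t}w_iU_i .$$

### Smoothness

The map $x\mapsto\phi/|\phi|$ carries $|\phi|^kp\,dx$ to a measure on a hemisphere with density $|\phi|^{k+d+1}p$, which is bounded by (C1). A band of width $s$ has area $O(s)$. Hence, for $\psi\ne0$,
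$$E\{|\phi|^kI(|\phi^T\psi|\le s|\phi|)\}\le C_k\,s/|\psi| .\tag{A.1}$$
The signs of $\phi^T\psi$ and $\phi^T\psi'$ can differ only if $|\phi^T\psi|\le|\phi||\psi'-\psi|$. So, by (4), for $b$ in a bounded set and $\psi,\psi'\neq0$, we have $|\nabla J(b')-\nabla J(b)|\le C|b'-b|/|\psi|$. Integrating along a segment gives, for such $b$ and all $b'$,
$$J(b')\le J(b)+\nabla J(b)^T(b'-b)+C|b'-b|^2/|\psi| .\tag{A.2}$$

### Control of the nested draws

Fix $m\ge n$ and $L\ge1$. For $t\ge m$ put $\delta_t=(mt)^{-1/4}$, so that $t^{-1/2}\le\delta_t\le m^{-1/2}$. Let $\mathcal G_t$ be the event that
$$S_t\succeq tI/C_0,\quad S_{2,t}\succeq tI/C_0,\quad \sum_{i\le t}\Xi_i^2\le C_0t,\quad \Big|\sum_{i\le t}\phi_iU_i\Big|+\Big|\sum_{i\le t}w_{2,i}e_i\Big|\le Lt\delta_t .$$

We use the Hájek–Rényi inequality for martingales (Chow, 1960). If $M_0=0$, the increments of $M_t$ have second moments at most $C$, and $k_t>0$ is increasing, then
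$$P\Big(\sup_{t\ge m}|M_t|/k_t>1\Big)\le C\Big(mk_m^{-2}+\sum_{t>m}k_t^{-2}\Big).$$
Clipping and (C3) bound the conditional means of $ww^T$ and $w_2w_2^T$ below by positive definite matrices. Apply the inequality with $k_t\propto t$ to the first three sums, after centering, and with $k_t=Lt\delta_t/2$ to the last two. For suitable $C_0$, all the $\mathcal G_t$ hold with probability at least $1-C/L^2-C/m$.

On $\mathcal G_t$ we have $|\widehat\gamma_t-\gamma^*|\le CL\delta_t$, and $\widehat\tau_t$ and $\widehat\sigma_t(\gamma^*)$ are bounded. Also $\widehat b_t(\gamma)$ and $\widehat\sigma_t(\gamma)$ are $C$-Lipschitz in $\gamma$, because $V_i(\gamma)$ is $\Xi_i$-Lipschitz. These facts and the normal equation for $\mu_t$ give
$$|b_t|\le C,\qquad |\mu_t|\le C(|\psi_t|+L\delta_t),\qquad |\widehat b_t-b_t|+\widetilde E|\widetilde\psi-\psi_t|\le CL\delta_t .\tag{A.3}$$

Let $\bar a_t=2r(\rho_t)-1$. As $r$ is Lipschitz, $|\bar a_t-\kappa\operatorname{sgn}(\phi^T\psi_t)|$ is at most $C$ times the probability that $\phi^T\widetilde\psi$ and $\phi^T\psi_t$ differ in sign. By (A.1) and (A.3),
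$$\int|\phi|^k\,|\bar a_t-\kappa\operatorname{sgn}(\phi^T\psi_t)|\,p\,dx\le C_kL\delta_t/|\psi_t| .\tag{A.4}$$

### The descent inequality

The recursive least squares identity is
$$b_{t+1}-b_t=\frac{S_t^{-1}w_{t+1}(U_{t+1}-w_{t+1}^Tb_t)}{1+w_{t+1}^TS_t^{-1}w_{t+1}} .$$
On $\mathcal G_t$ this has norm at most $C\Xi_{t+1}^2/t$, and dropping the denominator changes it by at most $C\Xi_{t+1}^4/t^2$. Write $J_t=J(b_t)$ and $\nabla J_t=\nabla J(b_t)$. By (4), (A.2) and (A.4), on $\mathcal G_t\cap\{\psi_t\ne0\}$,
$$J_{t+1}-J_t\le\zeta_{t+1}-\frac{|\nabla J_t|^2}{Ct}+\frac{CL\delta_t|\nabla J_t|}{t|\psi_t|}+\frac{C|b_{t+1}-b_t|^2}{|\psi_t|}.\tag{A.5}$$
Here $\zeta_{t+1}=\nabla J_t^T(b_{t+1}-E_tb_{t+1})$ on that event, and $\zeta_{t+1}=0$ off it. These are martingale differences with $E\zeta_{t+1}^2\le C/t^2$.

Let $\Omega_{m,L}$ be the event that all the $\mathcal G_t$ hold, that $\sum_{t\ge m}\zeta_{t+1}$ converges with partial sums bounded in absolute value by $L/\sqrt m$, and that $\sum_{t\ge m}|b_{t+1}-b_t|^2\le L^2/m$. By the Doob and Markov inequalities,
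$$P(\Omega_{m,L})\ge1-C/L^2-C/m .$$

**Lemma 1.** *There is a constant $C_1$ such that the following holds almost surely on $\Omega_{m,L}$. If $\alpha\ge C_1L/\sqrt m$ and $J_s\le-2\alpha$ for some $s\ge m$, then $J_t\le-\alpha$ for all $t\ge s$, $J_t$ converges, and $\nabla J_t\to0$.*

*Proof.* Suppose $J_t\le-\alpha$. By (3), $\alpha\le C|\psi_t|$. As $L\delta_t\le\alpha$, (A.3) gives $|b_t|\le C|\psi_t|$. Since $q$ and $F$ are homogeneous of degrees two and one,
$$b_t^T\nabla J_t=q(b_t)+J_t .$$

If $q(b_t)\le\alpha/2$, it follows that $|\nabla J_t|\ge\alpha/(C|\psi_t|)$. For $C_1$ large, the third term on the right of (A.5) is then at most half the second in magnitude. If instead $q(b_t)>\alpha/2$, then $|\psi_t|^2\ge\alpha/C$, and we apply Young's inequality to the third term. In both cases,
$$J_{t+1}-J_t\le\zeta_{t+1}-\frac{|\nabla J_t|^2}{Ct}+\frac C\alpha\Big(\frac{L^2\delta_t^2}{t}+|b_{t+1}-b_t|^2\Big).\tag{A.6}$$

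Over any interval of times, the first and last terms sum to at most $2L/\sqrt m+CL^2/(m\alpha)$. This is at most $\alpha$ for $C_1$ large, so induction gives $J_t\le-\alpha$ for all $t\ge s$. Because $J$ is bounded below, (A.6) then shows that $J_t$ converges and that $\sum_t|\nabla J_t|^2/t<\infty$.

By the strong law, $|b_{t'}-b_t|\le C\eta+o(1)$ uniformly over $t\le t'\le(1+\eta)t$. Also $\nabla J$ is Lipschitz on $\{J\le-\alpha\}$. So $\limsup|\nabla J_t|>0$ would contradict the convergence of the series. ∎

### Proof of Theorem 1

Take $L=m^{1/4}$. Then $P(\Omega_{m,L})\to1$, so almost surely $\Omega_{m,L}$ occurs for arbitrarily large $m$. In particular, $\widehat b_t-b_t\to0$. If $\liminf J_t<0$, Lemma 1 applies for one of these $m$ and gives (b).

Suppose instead that $\liminf J_t\ge0$. The regression sum of squares $H_t=b_t^TS_tb_t$ satisfies
$$H_{t+1}-H_t=U_{t+1}^2-\frac{(U_{t+1}-w_{t+1}^Tb_t)^2}{1+w_{t+1}^TS_t^{-1}w_{t+1}} .$$
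On $\mathcal G_t$, this increment has bounded conditional second moment. By (A.4), its conditional mean is
$$-|b_t|^2+2\int\bar a_t\,(g-\phi^T\mu_t)\,\phi^T\psi_t\,p\,dx+O(1/t)=-J_t+O(L\delta_t).$$
The martingale strong law gives $\limsup H_t/t\le0$. Hence $b_t\to0$, which is (a). ∎

### Proof of Proposition 1

We use a classical sign-change argument (Karlin and Novikoff, 1963). The function $E(|D|\mid X)$ is a convex function of one linear combination $W$ of $X$. For scalar or normal $X$, so is $g$. By averaging over the remaining independent coordinates, we may take $f$ to be a convex function of $W$ as well.

Suppose $g\ne0$. The set $\{g<0\}$ is a nonempty proper interval, since $Eg=0$. It cannot be a half-line with endpoint $x'$, for then $g\cdot(W-x')$ would have constant sign and mean zero. So it is a bounded interval $(x',x'')$.

Subtracting from $f$ the affine function that agrees with it at $x'$ and $x''$ leaves $E(gf)$ unchanged and makes the integrand nonnegative. For $f=|W-k|$ with $x'<k<x''$, the integrand is positive wherever $g\neq0$, so $F\not\equiv0$.

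Finally, if $X$ is normal and correlated with $D$, then $E(|D|\mid W)$ tends to $+\infty$ in both directions and is not affine. ∎

## Appendix B: Behavior just after the burn-in

### The limiting flow

Let $\Phi$ be the standard normal distribution function and put $h(y)=2r\{\Phi(y)\}-1$. Let $\Lambda\ge0$ be independent of $X$, with $P(\Lambda\le y)=h(y)/\kappa$. It has all moments because $r$ is Lipschitz. For $z\in\mathbb R^{d+1}$ define
$$\Psi(z)=\kappa E\{g\max(|\phi^Tz|,\Lambda|\phi|)\},\qquad\text{so that}\qquad\nabla\Psi(z)=E\{g\,\phi\,h(\phi^Tz/|\phi|)\}.$$
The gradient is bounded and Lipschitz, and $|\Psi-\kappa F|\le C$. Let $T_u$ be the flow of $\dot z=\nabla\Psi(z)$. The function $\Psi$ is nondecreasing along it. Define the escape set
$$\mathcal E=\{z:\Psi(T_uz)\to\infty\text{ as }u\to\infty\}.$$

Let $\tau^2=E(e^2)$ under equal randomization, let $\bar\sigma^2=\sigma^2+\tau^2$, and for $t\ge n$ put
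$$Z_t=\frac1{\bar\sigma\sqrt n}\Big(\sum_{i\le t}A_i\phi_iU_i+\sum_{i\le n}A_i\phi_ie_i\Big).$$
By the central limit theorem, $Z_n$ converges in law to a centered normal vector $Z$. Its covariance is at least $E(U^2\phi\phi^T)/\bar\sigma^2$, which is nonsingular by (C1) and (C4).

**Lemma 2.** *Fix $u>0$ and let $s=n+\lfloor u\bar\sigma\sqrt n\rfloor$. Uniformly over $n\le t\le s$, we have $b_t=O_P(n^{-1/2})$ and $\sqrt n\,\widehat\psi_t=\bar\sigma Z_t+o_P(1)$. Moreover, $Z_s=T_uZ_n+o_P(1)$.*

*Proof.* All statements below are uniform over $n\le t\le s$. Over this window, the sum of $\Xi_i^2$ is $O_P(\sqrt n)$, and the martingale sums of $w_{2,i}e_i$ are $O_P(n^{1/4})$. It follows that:

- $S_t/n\to I$ in probability and $b_t=O_P(n^{-1/2})$;
- $S_{2,t}/n$ has a nonsingular block diagonal limit whose last block is $I$;
- $\widehat\sigma_t(\gamma^*)\to\sigma$ and $\widehat\tau_t\to\tau$ in probability;
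- $\sqrt n(\widehat\gamma_t-\gamma^*)=O_P(1)$, with last block $n^{-1/2}\sum_{i\le n}A_i\phi_ie_i+o_P(1)$.

Changing $\gamma_1$ shifts the fitted $\psi$ by exactly the same amount. To assess a change in $\gamma_0$, consider
$$n^{-1/2}\sum_{i\le n}A_i\phi_i\{V_i(\gamma_0^*+v/\sqrt n,\,0)-V_i\}.$$
The burn-in treatments are independent random signs, so this has mean zero and variance $O(|v|^2/n)$. It is Lipschitz in $v$ with constant $O_P(1)$, and hence is $o_P(1)$ uniformly on bounded sets. Subjects in the window add $O_P(n^{-1/2})$. So a change of order $n^{-1/2}$ in $\gamma_0$ changes the fitted $\psi$ by $o_P(n^{-1/2})$. This proves the expansion of $\widehat\psi_t$.

Represent the nested draws by standard normal vectors. The same argument gives, uniformly over bounded values of those vectors,
$$\sqrt n\,\widetilde\psi=\bar\sigma Z_t+\sigma\xi_1+\tau\xi_2+o_P(1),$$
with $\xi_1,\xi_2$ independent $\mathcal N(0,I)$. Hence $\rho_t(x)=\Phi(\phi^TZ_t/|\phi|)+o_P(1)$ uniformly in $x$, and
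$$E_t(Z_{t+1}-Z_t)=\{\nabla\Psi(Z_t)+o_P(1)\}/(\bar\sigma\sqrt n).$$
The martingale part of $Z_t-Z_n$ is $O_P(n^{-1/4})$. Gronwall's inequality completes the proof. ∎

**Lemma 3.** *If $(N-n)/\sqrt n\to\infty$, then for every $K>0$,*
$$\liminf_{n\to\infty}P\Big\{\sqrt n\inf_{t\ge N}F(\widehat\psi_t)\ge K\Big\}\ge P(Z\in\mathcal E).$$
*In particular, $\liminf_nP(\mathcal S)\ge P(Z\in\mathcal E)$.*

*Proof.* Fix $L$ and $u$. By (3), (A.3) and Lemma 2, on $\Omega_{n,L}$,
$$\sqrt n\,J_s\le-2\bar\sigma\Psi(T_uZ_n)+CL+o_P(1).$$
Take $K'$ large, depending only on $K$ and $L$. If $\Psi(T_uZ_n)>K'$, then, outside an event of vanishing probability, Lemma 1 applies with $\alpha=\bar\sigma K'/(2\sqrt n)$. It gives $F(\widehat\psi_t)\ge\alpha/2-CL/\sqrt n\ge K/\sqrt n$ for all $t\ge s$.

The set $\{z:\Psi(T_uz)>K'\}$ is open, so the lower limit in the lemma is at least $P\{\Psi(T_uZ)>K'\}-C/L^2$. Let $u\to\infty$ and then $L\to\infty$. ∎

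We need two properties of the flow. First, the Cauchy–Schwarz inequality gives $|T_uz-T_{u'}z|^2\le(u-u')\{\Psi(T_uz)-\Psi(T_{u'}z)\}$ for $u>u'$. Taking $u'$ large shows that
$$|T_uz|^2=o(u)\qquad\text{for }z\notin\mathcal E.\tag{B.1}$$
Second, the derivative of $|z|^2/2$ along the flow is $z^T\nabla\Psi(z)$, and by (A.1),
$$\Psi(z)-z^T\nabla\Psi(z)=\kappa E\{g\,|\phi|\,\Lambda\,I(|\phi^Tz|\le\Lambda|\phi|)\}=O\{\min(1,1/|z|)\}.\tag{B.2}$$

### Proof of Theorem 2

If $F\le0$, then $J\ge0$, which excludes case (b) of Theorem 1. Otherwise $F$ is unbounded above by homogeneity, and hence so is $\Psi$. If $\Psi(z)$ is large enough, (B.2) gives $|T_uz|^2\ge u$ for all $u$, so $z\in\mathcal E$ by (B.1). Thus $\mathcal E$ contains a nonempty open set, and Lemma 3 applies. ∎

### Proof of Theorem 3

By Lemma 3, it suffices to show that the complement of $\mathcal E$ has Lebesgue measure zero.

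*Case (i).* For $y>0$ we have $h(y)=\min[\kappa,\tanh\{c\,\ell(y)/2\}]$, where $\ell(y)=\log\{\Phi(y)/\Phi(-y)\}$. Above the clipping point $h'=0$. Below it,
$$\frac{h'(y)}y=\frac c2\,\operatorname{sech}^2\{c\,\ell(y)/2\}\cdot\frac1{\Phi(y)}\cdot\Big\{\int_0^\infty e^{-v-v^2/(2y^2)}\,dv\Big\}^{-1}.$$
Each factor decreases, so $h'(y)/y$ is nonincreasing.

Rotate $X$ so that its first coordinate is $W=\omega^TX$, and let $z_1$ be the corresponding coordinate of $z$. Then $g$ is an even function of $W$, strictly increasing in $|W|$, and $\Psi$ is even in $z_1$. We claim that $\partial\Psi/\partial z_1>0$ whenever $z_1>0$.

Condition on the other coordinates of $X$, so that $\phi^Tz=\alpha+z_1W$ and $|\phi|^2=\lambda^2+W^2$ for constants $\alpha$ and $\lambda$. For $x>0$ put
$$y_0=\frac{|\alpha|}{\sqrt{\lambda^2+x^2}},\qquad y_1=\frac{z_1x}{\sqrt{\lambda^2+x^2}},\qquad k(x)=x\{h(y_0+y_1)-h(y_0-y_1)\}.$$
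By symmetry, the conditional contribution to $\partial\Psi/\partial z_1$ is $E\{g(|W|)k(|W|)\}/2$.

Let $y_+=y_0+y_1$, $y_-=|y_0-y_1|$ and $v=h'(y_+)/y_+$. Since $h'(y)\ge vy$ on $[0,y_+]$,
$$h(y_0+y_1)-h(y_0-y_1)\ge v(y_+^2-y_-^2)/2=2vy_0y_1,\qquad h'(y_+)-h'(y_-)\le2vy_1 .$$
Except at isolated points,
$$k'(x)=h(y_0+y_1)-h(y_0-y_1)+xy_1'\{h'(y_+)+h'(y_-)\}+xy_0'\{h'(y_+)-h'(y_-)\}.$$
As $y_1'\ge0$ and $-y_0\le xy_0'\le0$, we obtain $k'\ge0$. Also $k(0)=0$ and $k(x)\to\infty$. Because $Eg=0$, Chebyshev's covariance inequality proves the claim.

Now let $z_1\ne0$ and suppose $z\notin\mathcal E$. Then $|\nabla\Psi(T_uz)|^2$ is integrable and Lipschitz in $u$, so it tends to zero. By the claim, $|z_1|$ increases along the trajectory, and $\Psi$ has no stationary point with $z_1\neq0$. Hence $|T_uz|\to\infty$.

Proposition 1 gives $\Psi\ge0$, since the maximum defining $\Psi$ is convex in $X$. As $\Psi$ strictly increases along the trajectory, its limit is positive. By (B.2), $|T_uz|^2$ then grows linearly, contradicting (B.1). So $\mathcal E\supseteq\{z_1\ne0\}$.

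*Case (ii).* Here $h=\kappa(2\Phi-1)$, and $\Lambda$ is the absolute value of a standard normal variable. Thus $\Psi(z)=\kappa EF(z+\xi)>0$, with $\xi\sim\mathcal N(0,I)$. Also $\kappa E\{\Lambda I(\Lambda\ge|y|)\}=h'(y)$, so the middle expression in (B.2) is the Laplacian of $\Psi$. That is,
$$\operatorname{div}\nabla\Psi+z^T\nabla\Psi=\Psi .$$
Let $\nu(dz)=e^{|z|^2/2}dz$. Liouville's formula now gives, for compact $B$,
$$\nu(T_uB)=\int_B\exp\Big\{\int_0^u\Psi(T_vz)\,dv\Big\}\,\nu(dz)\ge\nu(B)\exp\big(u\min_B\Psi\big).$$

Suppose the complement of $\mathcal E$ has positive measure. By Egorov's theorem, it contains a compact set $B$ of positive measure on which (B.1) holds uniformly along integer $u$. Then $T_uB$ lies in a ball of radius $o(\sqrt u)$, so $\nu(T_uB)\le e^{o(u)}$. This contradicts the last display. ∎

## Appendix C: The Gaussian model

### Proof of Theorem 4

We find the stationary points of $J$ with $F>0$. By (4), these satisfy $\mu=-\kappa E(\phi|\phi^T\psi|)$. Substitution leaves $\bar q(\psi)-2\kappa F(\psi)$, where
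$$\bar q(\psi)=|\psi|^2-\kappa^2\big|E(\phi|\phi^T\psi|)\big|^2 .$$
At a stationary point, homogeneity gives $\bar q=\kappa F$, and therefore $\nabla(F^2/\bar q)=0$. Since $F>0$, we may write $\phi^T\psi=\lambda(v^TX-k)$ with $\lambda>0$ and $|v|=1$.

Let $\xi_1,\xi_2$ be standard normal with correlation $s$ and joint density $f_s$. By Price's (1958) theorem, the first two derivatives in $s$ of $E(|\xi_1-k_1||\xi_2-k_2|)$ are $E\{\operatorname{sgn}(\xi_1-k_1)\operatorname{sgn}(\xi_2-k_2)\}$ and $4f_s(k_1,k_2)$. Removing the affine projections of the two factors removes the constant and linear Taylor terms at $s=0$, and leaves
$$\mathcal K(s;k_1,k_2)=4\int_0^s(s-y)f_y(k_1,k_2)\,dy .$$
Consequently,
$$F=\lambda\sigma_D\,\mathcal K(R\,\omega^Tv;0,k),\qquad \bar q=\lambda^2\{(1-\kappa^2)(1+k^2)+\kappa^2\mathcal K(1;k,k)\}.$$

As functions of $k$, $f_y(0,k)\propto e^{-k^2/\{2(1-y^2)\}}$ and $f_y(k,k)\propto e^{-k^2/(1+y)}$. So for $k>0$, the derivative of $e^{k^2}F^2$ is negative and that of $e^{k^2}\bar q$ is positive. Both functions are even in $k$, so stationarity forces $k=0$.

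Next,
$$\mathcal K(s;0,0)=(2/\pi)\big(\sqrt{1-s^2}+s\arcsin s-1\big).$$
This vanishes at $s=0$ and has nonzero derivative elsewhere, while $\bar q$ does not depend on $v$. Hence $v=\pm\omega$. Finally, $\bar q=\lambda^2(1-2\kappa^2/\pi)$, and $\bar q=\kappa F$ gives $\lambda=\theta$.

Thus there are just two such points. On $\mathcal S$, every limit point of $b_t$ is one of them, and $b_{t+1}-b_t\to0$, so $b_t$ converges. Exchanging the labels of the stage 1 treatments preserves the law of the trial and reverses the sign of the limit. ∎

### Proof of Theorem 5

Keep $U$, $b_t$ and $J$ as defined for $\Delta=0$. Under $P_\Delta$ the stage 2 model remains correct, with $\gamma_1^*=(\Delta,0)$, which shifts the fitted and drawn $\psi$ by $(\Delta,0)$. So the last bound in (A.3), and hence (A.5), hold with $L\delta_t+\Delta$ in place of $L\delta_t$. The constants, including those in the bound on the probability of $\Omega_{m,L}$, are uniform over $\Delta\le1$.

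The function $J$ tends to infinity with $|b|$ and takes negative values. Its minimum $J_*<0$ is therefore attained exactly at the two points found above. Choose $\alpha>0$ so that $J_*+3\alpha<0$ and $\{J\le J_*+3\alpha\}$ lies within $\eta/2$ of these points. On the compact band $\{J_*+\alpha\le J\le J_*+3\alpha\}$, both $|\psi|$ and $|\nabla J|$ are bounded away from zero.

Choose $L$ large, then $m$ large, then $\Delta_0\le\eta/2$ small, so that the following hold for $\Delta\le\Delta_0$.

1. $P_\Delta(\Omega_{m,L})\ge1-\eta/2$.
2. $P_\Delta(J_m\le J_*+\alpha)\ge P_0(\mathcal S)-\eta/2$. This is possible by Theorem 4, because the laws of the first $m$ subjects' data under $P_\Delta$ and $P_0$ have Kullback–Leibler divergence $m\Delta^2/(2\tau^2)$.
3. On the band, the two middle terms on the right of (A.5) have a nonpositive sum.
4. On $\Omega_{m,L}$, each step changes $J_t$ by at most $\alpha$, and the other two terms of (A.5) sum to at most $\alpha$ over any interval spent in the band.

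On the events in 1 and 2, every excursion of $J_t$ above $J_*+\alpha$ starts at or below $J_*+2\alpha$ and never exceeds $J_*+3\alpha$. So $b_t$ stays within $\eta/2$ of the two minimizers. Since $\limsup_t|\widehat\psi_t-\psi_t|\le\Delta$, the theorem follows. ∎
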